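# Two-Generator Optimal Power Flow Approximates Every Smooth Planar Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bestuzheva and Hijazi proved that two-bus AC Optimal Power Flow, which has two degrees of freedom, is boundary-invex under mild voltage and angle bounds. A path with fixed demands, a generator at each end and one fixed voltage has the same two degrees of freedom. We show that, up to scaling, its total generation can approximate any positive smooth function on a square, together with any fixed number of derivatives. The feasible set remains a rectangle, and all voltages remain arbitrarily close to nominal. In this class, Kuhn-Tucker invexity can fail with three buses, the largest number of strict local optima with $n$ buses is $2^{\Theta(n)}$, and deciding Kuhn-Tucker invexity is coNP-hard. If one more generator bound may be active, deciding boundary-invexity is coNP-hard even for a linear objective and a connected, regular feasible set. The constructions use impedances and demands of very different magnitudes, and the hardness results are for data written in binary.

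## Notations

| Symbol | Meaning |
|---|---|
| $S=p+\mathbf i q$ | complex power; superscripts $g$ and $d$ mark generation and demand |
| $V$, $w=\lvert V\rvert^2$ | voltage and its squared magnitude |
| $\zeta$ | line impedance |
| $\Omega$ | the square $[0,1]^2$ |
| $r$ | an arbitrary fixed integer $r\ge1$, on which constants may depend |
| $\lVert\cdot\rVert$ | largest absolute value on $\Omega$ of the partial derivatives of order $0,\dots,r$ |
| $h^j$ | $j$-fold iterate of the function $h$ |
| $[y\mathrel{+}=\varphi]$ | the map $(x,y,z)\mapsto(x,y+\varphi,z)$, and likewise for $x$ and $z$ |

## 1 Introduction

Local solvers for AC Optimal Power Flow (OPF) look for Karush-Kuhn-Tucker (KKT) points. The following properties concern the optimality of such points.

**Definition 1** [4] A problem is *Kuhn-Tucker invex* (KT-invex) if all its KKT points are globally optimal. It is *boundary-invex* if a KKT point is locally optimal whenever it has exactly one nonzero multiplier and this multiplier belongs to a non-convex constraint.

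Bestuzheva and Hijazi [4] showed that the second property implies the first in two variables. They assume a convex analytic cost, a connected bounded feasible set, and the linear independence constraint qualification (LICQ). They also verified boundary-invexity for two-bus OPF with voltage magnitudes in $[0.95,1.05]$ and angle differences of at most $\pi/6$. We ask how much structure follows from two degrees of freedom and tight bounds alone.

Local optima of OPF have been found in small networks [7, 14] and, numerically, in unmodified benchmarks [10]. Zhou and Low [19] gave sufficient conditions for their absence. Multiple power flow solutions were studied for long feeders in [18] and at acceptable voltages in [15]. AC feasibility is NP-hard on stars with many generators [12] and strongly NP-hard on general graphs [6]; further hardness and inapproximability results appear in [11]. The reductions in [6, 12] place the difficulty in the constraints. We know of no earlier result describing which cost functions a network can produce when its feasible set is trivial.

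We consider paths with two generators, a rectangular feasible set and voltages arbitrarily close to $1$. With no restriction on the magnitudes of impedances and demands, we prove the following.

- KT-invexity can fail with three buses, and not with two (Proposition 1).
- Up to scaling, total generation approximates any positive $C^r$ function in the $C^r$ norm (Theorem 2).
- For even $n\ge4$, an $n$-bus path can have $2^{n/2-2}$ strict local minimizers, each worse than the optimum by any given factor. It never has more than $4^{n+1}$ strict local minimizers (Theorem 3).
- For binary data, KT-invexity is coNP-hard to decide. So is boundary-invexity, with a linear objective, a connected feasible set and LICQ, once one further generator bound is imposed (Theorem 4).

The proofs treat the power flow recursion as a machine with three real registers. Several ideas are borrowed. Generating polynomial shears from affine maps and one quadratic shear is the content of Derksen's theorem [8]. Undoing a computation is due to Bennett [2], and working in a register without clearing it is due to Ben-Or and Cleve [3]. Hard problems were encoded in univariate polynomials of exponential degree by Plaisted [17], and with Chebyshev polynomials by Perrucci and Sabia [16]. The new step is that passive lines and fixed reactive demands implement this machine near nominal voltage.

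Section 2 sets up the model, and Section 3 proves a perturbation lemma. Section 4 builds the elementary network blocks, which Section 5 combines into the main theorem. Section 6 applies the construction to local optima and invexity tests.

## 2 Networks with two degrees of freedom

### 2.1 Flat feeders

A *feeder* is a path of buses $1,\dots,n$ with rational data and no shunts or transformers. Each line has an impedance $\zeta\ne0$ with nonnegative real and imaginary parts. Each bus has a fixed demand, whose active part is nonnegative and whose reactive part may have either sign. The only generators are at buses $1$ and $n$, and $V_1=1$.

Suppose that power $S$ enters a line at a bus with voltage $V\neq0$. The voltage and the power arriving at the other end are given by the branch flow equations [1]:

$$
V'=V\Big(1-\frac{\zeta\bar S}{w}\Big),\qquad w'=w-2\Re(\zeta\bar S)+|\zeta|^2\ell,\qquad S'=S-\zeta\ell,\qquad \ell=\frac{|S|^2}{w}. \tag{1}
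$$

Thus $S_1^g$ determines all voltages, all flows and $S_n^g$. As in [4], we regard OPF as a problem in the two remaining real variables. The variables of [4] are the real and imaginary parts of $V_1\bar V_2$, which differ from ours by a similarity of the plane.

The limits of generator 1 define a rectangle, which we assume has nonempty interior. We identify it with $\Omega$, writing $x$ for the normalized reactive output and $y$ for the normalized active output.

**Definition 2** Let $0<\varepsilon<0.05$. A feeder is *$\varepsilon$-flat* if, for every $(x,y)\in\Omega$, the recursion (1) gives $|V_j-1|\le\varepsilon$ at every bus.

On a flat feeder the limits $0.95\le|V_j|\le1.05$ and the angle limits $\pm\pi/6$ are never active. Each line flow is less than $4/|\zeta|$ in magnitude. We can therefore choose thermal limits and limits for generator $n$ that are never active either. The problem is then

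$$
\min\ c_1p_1^g+c_np_n^g\quad\text{s.t. }(x,y)\in\Omega. \tag{OPF}
$$

For $c_1=c_n=1$ the objective is total generation. We also consider a variant with a linear objective and a lower bound on generator $n$:

$$
\min\ p_1^g\quad\text{s.t. }(x,y)\in\Omega,\quad p_n^g\ge p^l. \tag{OPF$_l$}
$$

### 2.2 Three buses

For $n=2$, total generation is a constant plus $\Re(\zeta)|S_1^g-S_1^d|^2$. It is convex, so minimizing it on $\Omega$ is KT-invex.

**Proposition 1** For every $\varepsilon$ there is an $\varepsilon$-flat three-bus feeder whose total generation has a strict local minimizer on $\Omega$ that is not global.

*Proof.* Take a rational $0<a\le\varepsilon/3$ and a large integer $d$. Let the impedances be $\mathbf i$ and $d^{-2}$, and let the demands be $a,d,0$. Impose $p_1^g\in[0,3a]$ and $q_1^g\in[0,a]$, and put $p=p_1^g-a$, $q=q_1^g$.

Then $V_2=1-q-\mathbf ip$, so $|V_2-1|\le\sqrt5\,a$. Moreover $V_3-V_2=O(1/d)$, so the feeder is $\varepsilon$-flat for large $d$. Its active loss is

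$$
\frac{(p-d)^2+(q-p^2-q^2)^2}{d^2\big((1-q)^2+p^2\big)},
$$

which converges in $C^1$ to $1/((1-q)^2+p^2)$. At the corners $(p,q)=(-a,0)$ and $(2a,0)$, both inward coordinate derivatives of this limit are positive. Its values there are different. Both facts persist for large $d$. ∎

## 3 Chains of polynomial maps

**Definition 3** An *iterated shear* of $\mathbb R^3$ adds $c\,h^j(u)$ to one coordinate. Here $u$ is another coordinate, $c\in\mathbb Q$, and $h(u)$ is $u^2$ or $u^2-2$. A *step* is an iterated shear or a polynomial map $\mathbb R^3\to\mathbb R^3$ of degree at most two with rational coefficients.

**Definition 4** A *chain* is a sequence of steps $F_1,\dots,F_N$. Put $\Omega_0=\Omega\times\{0\}$ and $\Omega_i=F_i(\Omega_{i-1})$. If $F_i$ is an iterated shear, we require $u,h(u),\dots,h^j(u)\in[-2,2]$ on $\Omega_{i-1}$.

The *output* of the chain is the first coordinate of $F_N\circ\dots\circ F_1(x,y,0)$. The chain has *size at most $L$* if it is described by $L$ bits, with iteration counts in unary, and every $\Omega_i$ lies in $[-2^L,2^L]^3$.

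For such a chain, let $U_i\subset\mathbb C^3$ be the $8^{-L}$-neighborhood of $\Omega_{i-1}$ in the maximum norm.

**Lemma 1** There is a constant $C$ with the following property. Let $F_1,\dots,F_N$ have size at most $L$. Let $G_i$ be holomorphic on $U_i$ with $|G_i-F_i|\le\eta\le2^{-CL^2}$ there. Then every composition $G_i\circ\dots\circ G_1$ is defined on $\Omega_0$, and

$$
\|F_i\circ\dots\circ F_1\|\le2^{CL^2},\qquad \|G_i\circ\dots\circ G_1-F_i\circ\dots\circ F_1\|\le2^{CL^2}\eta .
$$

*Proof.* Each $F_i$ is bounded by $2^{O(L)}$ on $U_i$. For an iterated shear this follows from $|h(u')-h(u)|\le5|u'-u|$, valid when $|u|\le2$ and $|u'-u|\le1$. By Cauchy's estimate, $F_i$ has a Lipschitz constant $1\le\Lambda=2^{O(L)}$ on every polydisc of radius $8^{-L}/2$ centered in $\Omega_{i-1}$.

Put $\rho=8^{-L}(2\Lambda)^{-L}/4$, and take $C$ large enough that $\eta\le\rho$. Let $\xi\in\Omega_0$, and let $\xi'\in\mathbb C^3$ lie within $\rho$ of $\xi$. By induction on $i$, the images of $\xi'$ under the two compositions lie within $(2\Lambda)^i\rho$ of $F_i\circ\dots\circ F_1(\xi)$, and within $(2\Lambda)^i\eta$ of each other. Cauchy's estimate on the polydisc of radius $\rho=2^{-O(L^2)}$ around $\xi$ gives both bounds. ∎

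## 4 Maps realized by a feeder

### 4.1 Letters and free maps

**Definition 5** The *letters* are the following maps, with $s,t\in\mathbb Q$ and $t>0$:

$$
\mathsf T_s=[x\mathrel{+}=s],\qquad \mathsf X_t=[z\mathrel{+}=-tx],\qquad \mathsf K_t=[x\mathrel{+}=tz],
$$

$$
\mathsf R_t(x,y,z)=(x,\ y-tx^2,\ z-2ty+t^2x^2).
$$

A *free map* is $\Phi(x,y,z)=(ax,\ by+s,\ cz+s')$ with rational coefficients, $a,b,c>0$ and $a^2c=b^2$. A *word* is a chain of letters and free maps.

Letters will correspond to network elements. Free maps are changes of units and reference levels, and need no network elements.

**Lemma 2** A word with output $f$ can be converted in polynomial time into a chain of letters, of polynomial size, with output $f/a$ for a known rational $a>0$. The numbers of letters $\mathsf X$, $\mathsf K$ and $\mathsf R$ do not change.

*Proof.* Free maps form a group. Substitution gives

$$
\mathsf T_u\circ\Phi=\Phi\circ\mathsf T_{u/a},\qquad \mathsf X_t\circ\Phi=\Phi\circ\mathsf X_{ta/c},
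$$

$$
\mathsf K_t\circ\Phi=\Phi\circ\mathsf T_{ts'/a}\circ\mathsf K_{tc/a},\qquad \mathsf R_t\circ\Phi=\Phi'\circ\mathsf R_{tb/c},
$$

where $\Phi'$ is $\Phi$ with $s'$ replaced by $s'-2ts$. The last identity uses $a^2/b=b/c$.

Move all free maps to the end with these rules, and delete the resulting free map. This divides the output by its coefficient $a$.

The accumulated coefficients are updated only by multiplication by original parameters and by addition, so their bit lengths stay polynomial. Each new intermediate state is obtained from an old one by the inverse of an accumulated free map and at most one translation. Hence the size is polynomial. ∎

### 4.2 The network of a word

**Lemma 3** Let a word of size at most $L$ have output $f$ and contain $m$ letters of types $\mathsf X,\mathsf K,\mathsf R$. Let $k\ge5$. In time polynomial in $L$ and $k$, one can construct a $2^{-k}$-flat feeder with $n=m+2$ buses and a rational $\kappa>0$ such that

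$$
\|p_1^g/\kappa\|+\|p_n^g/\kappa-f^2\|\le2^{-k}. \tag{2}
$$

Every line is lossless or purely resistive, and only bus $n$ has an active demand.

*Proof.* By Lemma 2 we may use a chain of letters with final state $(f/a,\tilde y,\tilde z)$. By Lemma 1 we can choose an integer $M\ge a^2$ of polynomial bit length with

$$
\frac{a^2}{M}\big(\|y\|+\|2-\tilde y\|\big)\le2^{-k-1}. \tag{3}
$$

Append the letter $\mathsf R_M$. The final second coordinate is now $\tilde y-Mf^2/a^2$.

Let $\tau>0$ be a small rational number, to be chosen last. Describe the power being passed along the feeder, and the voltage at the current bus, by

$$
q=x,\qquad p=\tau y,\qquad w=1+\tau^2z .
$$

Give generator 1 the limits $q_1^g\in[0,1]$ and $p_1^g\in[0,\tau]$, so that the initial states form $\Omega_0$. Replace each letter by one of the blocks below, adding demands that fall on the same bus. The formulas follow from (1), with

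$$
\ell=\frac{x^2+\tau^2y^2}{w}=x^2+\tau^2\,\frac{y^2-x^2z}{w}.
$$

1. For $\mathsf T_s$, place the demand $-\mathbf is$ at the current bus. This realizes $\mathsf T_s$ exactly.

2. For $\mathsf X_t$, use a line with $\zeta=\mathbf i\tau^2t/2$. Then
$$x'=x-\tau^2t\ell/2,\qquad y'=y,\qquad z'=z-tx+\tau^2t^2\ell/4 .$$

3. For $\mathsf R_t$, use a line with $\zeta=\tau t$. Then
$$x'=x,\qquad y'=y-t\ell,\qquad z'=z-2ty+t^2\ell .$$

4. For $\mathsf K_t$, use a line with $\zeta=\mathbf it\tau^8$. Place the demand $-\mathbf i\tau^{-5}$ before it and $\mathbf i(\tau^{-5}-t\tau^{-2})$ after it. The squared current on this line is $\tau^{-10}\mu/w$, where $\mu=(1+\tau^5x)^2+\tau^{12}y^2$. Hence $y'=y$ and
$$
x'=x+t\,\frac{w-\mu}{\tau^2w}=x+t\,\frac{z-2\tau^3x-\tau^8x^2-\tau^{10}y^2}{w},
$$
$$
z'=z-2t\tau(1+\tau^5x)+t^2\tau^4\mu/w .
$$

The last block is an amplifier. Its large reactive loss is nearly proportional to $1/w$, so it turns a small voltage deviation into a reactive flow.

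Each block differs from its letter by $\tau P/w$, where $P$ is a fixed vector of polynomials in $x,y,z,t,\tau$. On the sets $U_i$, and for small $\tau$, this difference is at most $\tau2^{\mathrm{poly}(L,k)}$. By Lemma 1, a choice $\tau=2^{-\mathrm{poly}(L,k)}$ puts every actual state within $2^{-k-1}$ of the ideal one in the norm $\|\cdot\|$.

On every line, $|V'/V-1|=|\zeta S|/w\le\tau2^{\mathrm{poly}(L,k)}$. Decreasing $\tau$ by a further factor $2^{\mathrm{poly}(L,k)}$ therefore makes the feeder $2^{-k}$-flat.

Finally, give bus $n$ the active demand $2\tau$ and put $\kappa=\tau M/a^2$. If $y_{\rm out}$ is the actual final second coordinate, then $p_n^g=\tau(2-y_{\rm out})$. Thus $p_n^g/\kappa$ is within $2^{-k-1}$ of $f^2+(a^2/M)(2-\tilde y)$, while $p_1^g/\kappa=(a^2/M)y$. Now (3) gives (2). ∎

Both active outputs are nonnegative in this construction, since $0\le p_1^g\le\tau$ and total generation is at least $2\tau$.

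### 4.3 Other resistance-to-reactance ratios

**Lemma 4** Fix a rational $\gamma>0$. In Lemma 3 one may instead require every line to be lossless or to satisfy $\Re\zeta/\Im\zeta=\gamma$. This takes four extra buses for each resistive line.

*Proof.* Given a line of impedance $\tau t$, put $a=t/\gamma$ and $b=3/(2a)$. After it, insert three lines of impedance $\mathbf i\tau a$, separated by two copies of the block for $\mathsf K_{\tau b}$. The first inserted line merges with the resistive line into one line of ratio $\gamma$. It remains to show that the five inserted lines act as the identity when $\tau\to0$.

They preserve $y$. Put $v=(w-1)/\tau$. Modulo $\tau^2$, the plain lines and the blocks act, respectively, by

$$
(x,v)\mapsto(x-\tau ax^2,\ v-2ax+\tau a^2x^2),\qquad (x,v)\mapsto(x+bv-\tau bv^2,\ v).
$$

Starting from $(x,\tau z)$, the states modulo $\tau^2$ are:

| After line | Reactive flow | $v$ |
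|---|---|---|
| 1 | $x-\tau ax^2$ | $-2ax+\tau(z+a^2x^2)$ |
| 2 | $-2x+\tau(bz-\tfrac{11}2ax^2)$ | unchanged |
| 3 | $-2x+\tau(bz-\tfrac{19}2ax^2)$ | $2ax+\tau(16a^2x^2-2z)$ |
| 4 | $x+\tau(\tfrac{17}2ax^2-bz)$ | unchanged |
| 5 | $x+\tau(\tfrac{15}2ax^2-bz)$ | $\tau z$ |

In the variables $(x,y,v)$, all five exact maps are rational with denominators equal to $1$ at $\tau=0$. In the variables $(x,y,z)$, their composition is therefore the identity plus $\tau P/D$. Here $P$ and $D$ are fixed polynomials in $x,y,z,a,b,\tau$, and $D=1$ at $\tau=0$. The error and flatness estimates of Lemma 3 apply unchanged. ∎

## 5 Universality of flat feeders

### 5.1 Programs

**Definition 6** A *program* is a chain of the following instructions:

- (I1) add $c$, $cu$ or $cu^2$ to a coordinate, where $c\in\mathbb Q$ and $u$ is another coordinate;
- (I2) multiply a coordinate by a positive rational number;
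- (I3) apply an iterated shear.

A quarter turn of a coordinate plane takes three instructions (I1). For example, $(x,z)\mapsto(-z,x)$ is obtained by applying $[x\mathrel{+}=-z]$, $[z\mathrel{+}=x]$, $[x\mathrel{+}=-z]$.

**Lemma 5** Each instruction (I1) or (I2) is a composition of a bounded number of letters, free maps and shears $\mathsf A_t=[y\mathrel{+}=tx]$ with $t\in\mathbb Q$. Their parameters are computed by a bounded number of arithmetic operations.

*Proof.* Call such compositions *available*. All translations are available.

On the $(x,z)$ plane, $\mathsf K_t\circ\mathsf X_{3/t}$ has determinant $1$ and trace $-1$, so its cube is the identity. Hence the inverses of all $\mathsf K_t$ and $\mathsf X_t$ are available, and so are the quarter turns of this plane. Conjugating $\mathsf A_t$ gives $\mathsf B_t=[y\mathrel{+}=tz]$ for every $t\in\mathbb Q$.

For $t>0$, let $\mathsf M_t=\mathsf B_{1/t}\circ\mathsf R_t$. Then

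$$
\mathsf M_t(x,y,z)=(x,\ z/t-y,\ z-2ty+t^2x^2),\qquad \mathsf M_t^2(x,y,z)=(x,\ tx^2-y,\ 2t^2x^2-z).
$$

Thus $\mathsf N=\mathsf M_2^2\circ\mathsf M_1^2$ sends $(x,y,z)$ to $(x,y+x^2,z+6x^2)$, and its inverse is $\mathsf M_1^2\circ\mathsf M_2^2$. For every $t\in\mathbb Q$ we obtain

$$
\mathsf B_{-t}\circ\mathsf N^{-1}\circ\mathsf B_t\circ\mathsf N=[y\mathrel{+}=6tx^2].
$$

For $t>0$, this in turn gives

$$
[y\mathrel{+}=tx^2/2]\circ\mathsf R_t\circ[y\mathrel{+}=tx^2/2]=[z\mathrel{+}=-2ty].
$$

The trace argument now applies to the $(y,z)$ plane and makes its quarter turns available. The quarter turns of the two planes generate all permutations of the coordinates, up to signs. Conjugation gives every instruction (I1).

Finally,

$$
\operatorname{diag}(c,1,1)=\operatorname{diag}(c^{-1},1,c^2)\operatorname{diag}(c^2,1,c^{-2}).
$$

The first factor is free. The second acts on the $(x,z)$ plane with determinant $1$, so it is a product of at most four elementary shears. Conjugation gives every instruction (I2). ∎

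**Lemma 6** Given a program of size at most $L$ with output $f$, and an integer $k\ge1$, one can construct in polynomial time a word of size $\mathrm{poly}(L,k)$ whose output $\tilde f$ satisfies $\|\tilde f-f\|\le2^{-k}$.

*Proof.* We first remove the instructions (I3). By symmetry, consider $[y\mathrel{+}=c\,h^j(x)]$. For $\delta>0$, define the Hénon map

$$
H(x,y,z)=(h(x)-\delta z,\ y,\ x).
$$

It multiplies $z$ by $\delta$, subtracts $h(x)$ from $z$, and makes a quarter turn. So $H$ and $H^{-1}$ consist of instructions (I1) and (I2).

The map $H^{-j}\circ[y\mathrel{+}=cx]\circ H^j$ preserves $x$ and $z$. It adds $cx_j$ to $y$, where $x_{-1}=z$, $x_0=x$ and $x_{i+1}=h(x_i)-\delta x_{i-1}$. On the complex neighborhood of Lemma 1 we have $|h^i(x)|\le3$ and $|z|\le2^{L+1}$. As long as the errors $e_i=|x_i-h^i(x)|$ are at most $1$, they satisfy

$$
e_{i+1}\le7e_i+2^{L+1}\delta .
$$

Hence $e_i\le2^{4L+1}\delta$ for all $i\le j$, provided $\delta\le2^{-4L-1}$. By Lemma 1, a choice $\delta=2^{-\mathrm{poly}(L,k)}$ changes the output by at most $2^{-k-1}$. The backward pass retraces the forward values of $x$ and $z$, so the new program has polynomial size.

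Next, expand every instruction by Lemma 5. The size remains polynomial, because each instruction becomes a bounded number of steps of degree at most two.

It remains to remove the shears $\mathsf A_t$. For a new $\delta>0$, apply $\mathsf T_{-t/(2\delta)}$, $\mathsf R_\delta$, $\mathsf T_{t/(2\delta)}$, and then the free translation by $(0,\,t^2/(4\delta),\,-t^2/4)$. The result is

$$
(x,y,z)\mapsto\big(x,\ y+tx-\delta x^2,\ z-\delta(2y+tx-\delta x^2)\big).
$$

This differs from $\mathsf A_t$ by $\delta$ times a fixed polynomial map in $x,y,t,\delta$. By Lemma 1, we can again choose $\delta=2^{-\mathrm{poly}(L,k)}$ so that the output changes by at most $2^{-k-1}$. The intermediate values are at most $2^{\mathrm{poly}(L,k)}$. ∎

### 5.2 The main theorem

**Theorem 1** Given a program of size at most $L$ with output $f$, and $k\ge5$, one can construct in time polynomial in $L$ and $k$ a $2^{-k}$-flat feeder and a rational $\kappa>0$ satisfying (2).

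*Proof.* By Lemma 1, $\|f\|\le2^{CL^2}$. So Lemma 6, with accuracy $2^{-k-O(L^2)}$, gives a word whose output satisfies $\|\tilde f^2-f^2\|\le2^{-k-1}$. Apply Lemma 3 to this word with $k+1$ in place of $k$. ∎

**Theorem 2** Let $\varphi$ be positive and $C^r$ on a neighborhood of $\Omega$, and let $0<\varepsilon<0.05$. There are an $\varepsilon$-flat feeder and $\kappa>0$ such that

$$
\|p_1^g/\kappa\|+\|p_n^g/\kappa-\varphi\|\le\varepsilon .
$$

In particular, total generation divided by $\kappa$ is within $\varepsilon$ of $\varphi$ in $C^r$. Only bus $n$ has an active demand, and all lossy lines can be given any prescribed positive rational ratio $\Re\zeta/\Im\zeta$.

*Proof.* Polynomials with rational coefficients approximate $\sqrt\varphi$ in $C^r$ on $\Omega$. By Theorem 1 and Lemma 4, it suffices to show that every such polynomial $f(x,y)$ is the output of a program.

Let $\mathcal G$ be the group generated by the instructions (I1). It is invariant under permutations of the coordinates. It contains $[z\mathrel{+}=cxy]$, because $2xy=(x+y)^2-x^2-y^2$. Suppose that it contains $[y\mathrel{+}=x^d]$. Applying in order

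$$
[y\mathrel{+}=x^d],\quad[z\mathrel{+}=cxy],\quad[y\mathrel{+}=-x^d],\quad[z\mathrel{+}=-cxy]
$$

gives $[z\mathrel{+}=cx^{d+1}]$. By symmetry and induction, $\mathcal G$ contains $[z\mathrel{+}=cx^d]$ for all $d$.

Conjugating by $[x\mathrel{+}=sy]$ gives $[z\mathrel{+}=c(x+sy)^d]$. The powers $(x+sy)^d$ span the binary forms of degree $d$, so $[z\mathrel{+}=f(x,y)]\in\mathcal G$. A quarter turn moves $f$ to the first coordinate. ∎

For $r\ge2$ and small $\varepsilon$, any finite set of nondegenerate interior critical points of $\varphi$ persists in (OPF), with the same types.

## 6 Application

In this section $h(u)=u^2-2$, so that $h^j(2\cos\theta)=2\cos(2^j\theta)$.

### 6.1 The number of local optima

**Theorem 3** Let $0<\varepsilon<0.05$ and $\Gamma>1$.

1. For every even $n\ge4$ there is an $\varepsilon$-flat $n$-bus feeder, with $c_n=1$ and $c_1\in[1,1+\varepsilon]$, for which (OPF) has at least $2^{n/2-2}$ strict local minimizers. Each costs at least $\Gamma$ times the optimum, which is positive.
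2. On every flat $n$-bus feeder, (OPF) has at most $4^{n+1}$ strict local minimizers.

*Proof.* **Construction.** Let $m=n/2-1$, $a=4+4^{-m}$, and $E(x,y,z)=(0,0,z)$. Consider the following chain.

- Apply $(x,y,z)\mapsto(ax,0,0)$, $\mathsf T_{-2}$, $\mathsf R_1$ and $[z\mathrel{+}=-2]$. The third coordinate becomes $h(u)$, where $u=ax-2\in[-2,2+4^{-m}]$.
- Repeat $m-1$ times the sequence $E$, $\mathsf K_1$, $\mathsf T_{-1/2}$, $\mathsf R_1$, $[z\mathrel{+}=-9/4]$. Each round replaces $z$ by $z+(z-\frac12)^2-\frac94=h(z)$.
- Finish with $E$, $\mathsf K_1$, $\mathsf T_{-3}$.

The output is $f=h^m(u)-3$. The two singular maps are limits, as $\delta\to0$, of the free maps $\operatorname{diag}(a,\delta a,\delta^2)$ and $\operatorname{diag}(\delta,\delta,1)$. There are $2m$ letters of types $\mathsf K,\mathsf R$.

For any $0<\eta<1$, Lemmas 1 and 3 therefore give an $\varepsilon$-flat $n$-bus feeder whose cost $J=c_1p_1^g+p_n^g$ is positive and satisfies $|J/\kappa-f^2|\le\eta$ for all $c_1\in[1,2]$.

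**Local minimizers.** On $u\le2$, write $u=2\cos\theta$ with $\theta\in[0,\pi]$. Then $f^2=(3-2\cos2^m\theta)^2\ge1$. Cut $\Omega$ along the vertical segments $\theta=(2j-1)\pi/2^m$, $1\le j\le2^{m-1}$, on which $f^2=25$.

Each of the $2^{m-1}$ strips with $\theta\ge\pi/2^m$ contains a point with $f^2=1$. The minimum of $J$ over such a strip is thus attained away from the cuts. It is a local minimum on $\Omega$, with value at least $(1-\eta)\kappa$.

Since $h(2+s)\ge2+4s$, we have $h^m(2+4^{-m})\ge3$. So $f$ vanishes somewhere on $\Omega$, and the optimum is at most $\eta\kappa$. Choose $\eta\le1/(\Gamma+1)$.

**Strictness.** The rational function $p_n^g$ is nonconstant on each horizontal segment across $\Omega$. Let $Z\subset\Omega$ be the union of $\{\partial_xp_n^g=0\}$ and the two vertical edges. It is a one-dimensional semialgebraic set that meets the horizontal edges in finitely many points.

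Every local minimizer lies in $Z$. Unless it lies on a horizontal edge, it also satisfies $\partial_yp_n^g=-c_1\tau$. A semialgebraic function on a one-dimensional set has only finitely many infinite fibers. We can therefore choose a rational $c_1\in[1,1+\varepsilon]$ for which there are finitely many local minimizers. They are then all strict.

**Upper bound.** Kirchhoff's law gives $V_{j+1}=\alpha_jV_j+\beta_jV_{j-1}+\gamma_j/\bar V_j$ with constant coefficients. Suppose that $V_j=A/D$ and $V_{j-1}=B/D$, where $A,B,D$ are complex polynomials in $x,y$ of degree at most $d$. Then $V_{j+1}$ and $V_j$ have such a representation with denominator $D\bar A$ and degrees at most $2d$. By flatness, these denominators do not vanish on $\Omega$.

We start from $d=1$ at $j=2$. So the cost is a quotient of polynomials of degrees at most $2^{n-1}+1$ and $2^{n-1}$. The numerators of its partial derivatives have degree at most $e=2^n$.

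By the curve selection lemma, a strict interior local minimizer is an isolated common zero of these numerators. A real algebraic subset of the plane defined by equations of degree at most $e$ has at most $e(2e-1)$ components [13]. Each open edge contributes at most $e$ strict local minimizers, and there are four corners. The total is at most $2e^2+4e+4\le4^{n+1}$. ∎

### 6.2 Testing invexity

The NP-complete problem PARTITION [9] asks whether positive integers $a_1,\dots,a_m$ admit signs $e_i=\pm1$ with $\sum a_ie_i=0$.

Let $A=\sum a_i$, and let $B=2^b$ be the least power of two with $B\ge(100mA^2)^2$. For $u\in[-2,2]$, put $u_i=h^{bi}(u)$ and

$$
\sigma=\frac12\sum_ia_iu_i,\qquad \nu=\frac14\sum_ia_i(4-u_i^2),\qquad \omega=1-\frac{\sigma^2+\nu}{2A^2},\qquad g(u)=4+u-8\omega^B .
$$

**Lemma 7**

1. We have $|g|\le6$ on $[-2,2]$. At $u=\pm2$ we have $g\ge1.9$ and $g'\ge0.9$.
2. If there is no partition, then $g\ge1.9$ and $g'\ge0.9$ on all of $[-2,2]$.
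3. If there is a partition, then $g$ has a zero in $(-2,2)$.
4. For fixed rationals $\lambda>0$ and $\lambda'$, a program of polynomial size with output $\lambda y+g(4x-2)+\lambda'$ can be written in polynomial time.

*Proof.* We have $0\le\omega\le1$ and $\deg\omega\le2B^m$. Markov's inequality on $[-2,2]$ gives $|\omega'|\le\frac12(\deg\omega)^2\le2B^{2m}$. Wherever $\omega\le1-3/(8A^2)$, both $8\omega^B$ and its derivative are therefore bounded in absolute value by

$$
16B^{2m+1}\exp\Big(-\frac{3(B-1)}{8A^2}\Big)\le16\exp\big(3m\sqrt B-25m\sqrt B\big)<0.1 . \tag{4}
$$

At $u=\pm2$ all $u_i$ equal $2$, so $\omega=1/2$. This proves part 1.

Let $e_i$ be the sign of $u_i$, with either choice when $u_i=0$. Then

$$
\Big|\sum a_ie_i-\sigma\Big|\le\sum a_i\big(1-|u_i|/2\big)\le\nu . \tag{5}
$$

If there is no partition, then $|\sigma|+\nu\ge1$. Hence $\sigma^2+\nu\ge\sigma^2-|\sigma|+1\ge3/4$, and (4) applies everywhere. This proves part 2.

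Given a partition $e_i=(-1)^{\beta_i}$ with $\beta_i\in\{0,1\}$, take $u=2\cos\theta$ with $\theta=\pi\sum_j\beta_jB^{-j}$. Modulo $2\pi$, the angle $B^i\theta$ is within $\pi/(B-1)\le4/B$ of $\pi\beta_i$. So $u_i$ has sign $e_i$, and (5) gives $|\sigma|\le\nu\le16A/B^2\le1$. It follows that $\omega\ge1-16/B^2$ and $\omega^B\ge3/4$. Thus $g(u)\le0$, and part 3 follows from part 1.

For part 4, first replace $x$ by $u=4x-2$ and $y$ by $\lambda y$. Since $4-u_i^2=2-h^{bi+1}(u)$, instructions (I1) and (I3) can add any multiple of $\sigma$ or $\nu$ to either of the other coordinates. With $c=-1/(2A^2)$, apply in order

$$
[y\mathrel{+}=\sigma],\ \ [z\mathrel{+}=\tfrac c2y^2],\ \ [y\mathrel{+}=-2\sigma],\ \ [z\mathrel{+}=\tfrac c2y^2],\ \ [y\mathrel{+}=\sigma],\ \ [z\mathrel{+}=-cy^2],\ \ [z\mathrel{+}=1+c\nu].
$$

This restores $y$ and leaves $z=\omega\in[0,1]$. Now apply $[y\mathrel{+}=-8z^B]$, which is an iterated shear with $b$ squarings. Add $u+4+\lambda'$ to $y$, and make a quarter turn. All iteration counts are at most $bm+1$, and all intermediate values are $O(A)$. ∎

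**Theorem 4** Fix $0<\varepsilon<0.05$. The following hold for $\varepsilon$-flat feeders whose data are given in binary.

1. For (OPF) with $c_1=c_n=1$, deciding KT-invexity is coNP-hard. Approximating the optimal value within any fixed factor $\Gamma\ge1$ is NP-hard.
2. For (OPF$_l$), deciding boundary-invexity and deciding KT-invexity are both coNP-hard. This remains true for instances whose feasible set is connected and satisfies LICQ everywhere.

*Proof.* For part 1, apply Theorem 1 to $f=y+g(4x-2)$, with error at most $\eta=\min(\varepsilon,1/\Gamma)$. Let $J$ be the total generation. By Lemma 7, both partial derivatives of $J$ are positive at $(0,0)$, and $J(0,0)\ge3\kappa$. So this corner is always a KKT point.

If there is no partition, both derivatives are positive throughout $\Omega$. The corner is then the only KKT point, and it is the global minimizer. If there is a partition, $f$ vanishes somewhere on $y=0$. The optimum is then at most $\eta\kappa$, so the corner is not global. The two bounds on the optimum differ by a factor $3/\eta>\Gamma$.

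For part 2, apply Theorem 1 to $f=20y+g(4x-2)+7\ge1$, with error at most $\varepsilon$. Put $P=p_n^g/\kappa$ and $p^l=256\kappa$. Then

$$
\partial_yP>39,\qquad P(x,0)<170,\qquad P(x,1)>440 .
$$

The feasible set is therefore $\{0\le x\le1,\ \psi(x)\le y\le1\}$, where $\psi$ is analytic with values in $(0,1)$. It is connected and satisfies LICQ. On the graph of $\psi$ we have $|f-16|<0.01$, so

$$
|20\psi(x)-9+g(4x-2)|<0.01 . \tag{6}
$$

The objective is a positive multiple of $y$, so every KKT point lies on this graph.

If there is no partition, then $\partial_xP>0$ and hence $\psi'<0$. The only KKT point is the global minimizer $(1,\psi(1))$. The problem is KT-invex, and hence boundary-invex.

If there is a partition, (6) gives $20\psi>8.9$ at an interior point, while $20\psi<7.2$ at both endpoints. So $\psi$ has an interior maximum $x^*$, which is strict by analyticity. The point $(x^*,\psi(x^*))$ is a KKT point at which only the constraint $p_n^g\ge p^l$ is active, and it is not a local minimizer. That constraint is therefore non-convex, and the problem is neither boundary-invex nor KT-invex. ∎

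By Lemma 4, Theorem 4 also holds when all lossy lines have a prescribed positive rational ratio $\Re\zeta/\Im\zeta$. The input is the network: the functions of the reduced planar problem can have exponential degree. The reduction uses exponentially large and small numbers, so it does not establish strong hardness. It is consistent with the approximation scheme of [5], whose running time is polynomial in the inverse of a tolerance on scaled constraint violations.

## 7 Conclusion

Two degrees of freedom and tight voltage and angle bounds do not by themselves make OPF invex. KT-invexity can fail on three buses. On longer paths the cost can approximate any smooth planar landscape, even over a rectangle of feasible dispatches. Unless P = NP, the boundary-invexity test of [4] cannot be carried out in polynomial time from the data of a two-generator path.

An extension of the two-bus theorem to longer feeders must therefore also restrict the line parameters, the demands or the operating regime. Our feeders use large opposing reactive demands across very short lines, and we make no claim about their dynamic stability. We leave open whether universality holds when all lines are identical, and where the true growth rate of the number of local optima lies between $2^{n/2}$ and $4^n$.
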